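# A sharp identifiability threshold for independent component analysis with contaminated Gaussian sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** We observe $n$ independent copies of $X=A\epsilon$, where each of the $p$ independent sources is standard Gaussian, except that with probability $\beta_n$ it is drawn from a contaminating distribution. Sokol, Maathuis and Falkeborg showed that when $\sqrt n\beta_n\to k<\infty$, the Kolmogorov–Smirnov statistic does not separate mixing matrices with the same product $AA^t$. They suggested that $A$ then cannot be estimated consistently. We determine when this is true, for all estimators and all mean zero contaminants, which may differ between sources. There is an explicit $k_c\in[0,\infty]$ such that consistent estimation is possible for $k>k_c$ and impossible for $k<k_c$. For a common contaminant, $k_c^2=(p-1)/(2\lambda)$, where $\lambda$ is the logarithmic growth rate of the sum of its squared Hermite moments. If this contaminant has a density, we also find the limit of the minimax risk below the threshold.

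## 1. Introduction

In independent component analysis (ICA), one observes
$$X=A\epsilon,\tag{1.1}$$
where $A$ is an unknown invertible $p\times p$ matrix and the sources $\epsilon_1,\dots,\epsilon_p$ are independent. If at most one source is Gaussian, the law of $X$ determines the columns of $A$ up to order and scale [6, 8]. This fact underlies blind source separation and the LiNGAM method of causal discovery [21]. If all sources are standard Gaussian, only $AA^t$ is determined.

Sokol, Maathuis and Falkeborg [22] studied the passage between these cases. They gave each source the law $(1-\beta_n)\zeta+\beta_n\xi$, with $\zeta$ Gaussian in the main case. Their main result, Theorem 4.3 of [22], assumes $\sqrt n\beta_n\to k<\infty$. It implies that if $AA^t=BB^t$, the empirical distribution function of a sample mixed by $A$ lies within $O_P(n^{-1/2})$ of the distribution function belonging to $B$. They took this as evidence that only $AA^t$ can be recovered at this rate. The theorem concerns a single statistic, however, and other statistics can do better.

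**Example 1.1.** Let each source be standard Gaussian noise, replaced with probability $k/\sqrt n$ by a unit variance sinusoid $\sqrt2\cos\Theta$ with uniform phase $\Theta$. We will show that $A$ can be estimated consistently if
$$k^2>(p-1)\pi^{3/2}/e,$$
and that it cannot if the reverse strict inequality holds. If the sinusoid is replaced by a uniform variable, no finite $k$ suffices. If it is replaced by a random sign, every $k>0$ suffices. ∘

The sharpest results on estimation in ICA that we know of keep the sources away from the Gaussian law. Chen and Bickel [5] obtain efficient estimators for fixed source distributions. Auddy and Yuan [2] obtain the minimax rate $\sqrt{p/n}$ when the excess kurtoses are bounded away from zero. Near the Gaussian law, there are tests that remain valid under weak identification [15], and stability versions of the Darmois–Skitovich and Bernstein theorems [9, 18]. Detection of contamination along a known direction is the sparse mixture problem treated in [4].

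None of these works decides whether $A$ can be estimated in the regime of [22]. This is the question we answer. We also allow sources that are not identically distributed, an extension asked for in [22].

## 2. Problem statement and main results

Fix $p\ge2$. Let $\zeta$ be the standard normal law, and let $\xi_1,\dots,\xi_p$ be any mean zero probability measures on $\mathbb R$. We observe $n$ independent copies $X_1,\dots,X_n$ of (1.1), where
$$\epsilon_j\sim(1-\beta_n)\zeta+\beta_n\xi_j .$$
As in [22], the source distributions are known. Estimators may be randomized.

Write $a_j$ and $b_j$ for the columns of $A$ and $B$, and $|\cdot|$ for the Euclidean and Frobenius norms. Our loss is the pseudometric
$$d(A,B)=1\wedge\min_\Pi|A-B\Pi|,$$
where $\Pi$ ranges over signed permutation matrices. Estimators $\hat A_n$ are *consistent* if $E\,d(\hat A_n,A)\to0$ for every invertible $A$. Our lower bounds hold even when $AA^t=I$ is known. They concern the minimax risk over the orthogonal group,
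$$R_n=\inf_{\hat A}\sup_{A\in O(p)}E\,d(\hat A,A).$$

Let $H_m$ be the Hermite polynomials, orthonormal in $L^2(\zeta)$. For $M\ge2$, put
$$c_{jm}=\int H_m\,d\xi_j,\qquad S_j(M)=\sum_{m=3}^Mc_{jm}^2,\qquad \lambda_j=\limsup_{M\to\infty}\frac{S_j(M)}{\log M},$$
with $S_j(M)=\infty$ if $\xi_j$ has no finite $M$th absolute moment. For $J\subset\{1,\dots,p\}$ with $|J|\ge2$ and a vector $\mathbf M=(M_j)_{j\in J}$ of integers $M_j\ge2$, let
$$S(\mathbf M)=\sum_{j\in J}S_j(M_j),\qquad L(\mathbf M)=\sum_{i,j\in J,\ i<j}\log(M_i\vee M_j).$$
With the conventions $1/0=\infty$ and $1/\infty=0$, define numbers in $[0,\infty]$ by
$$k_J^2=\liminf_{\max_jM_j\to\infty}\frac{L(\mathbf M)}{S(\mathbf M)},\qquad k_c=\max_{|J|\ge2}k_J.\tag{2.1}$$

To interpret (2.1), suppose that the columns outside $J$ are known and that source $j$ is examined through polynomials of degree at most $M_j$. The available information is then about $k^2S(\mathbf M)/2$. A rotation in the plane of $a_i$ and $a_j$ is resolved to accuracy $(M_i\vee M_j)^{-1/2}$, so there are about $e^{L(\mathbf M)/2}$ candidates to choose from.

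Our main result, Theorem 4.1, states that if $\sqrt n\beta_n\to k$, consistent estimators exist for $k>k_c$ and do not exist for $k<k_c$. If the $\xi_j$ are equal, or if each $\lambda_j$ is a limit, then
$$k_c^2=\max_{|J|\ge2}\ \binom{|J|}2\Big/\sum_{j\in J}\lambda_j.\tag{2.2}$$
For a common contaminant we drop the index $j$, and (2.2) becomes $k_c^2=(p-1)/(2\lambda)$. The conclusion suggested in [22] therefore holds exactly when $\lambda=0$.

## 3. Comparison with Gaussian experiments

This section relates the ICA model to Gaussian shift experiments and locates the threshold in those. All proofs are in the appendix.

Let $\gamma=\zeta^{\otimes p}$, and write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(\gamma)$. For a unit vector $a$, let $H_m^a(x)=H_m(a\cdot x)$. Then
$$\langle H_m^a,H_l^b\rangle=1_{(m=l)}(a\cdot b)^m.\tag{3.1}$$
For $A\in O(p)$, let $\mu_A=\sum_{j=1}^p\nu_{j,A}$, where $\nu_{j,A}$ is the law of $A\epsilon$ when $\epsilon_j\sim\xi_j$ and the other sources are standard normal.

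Let $Z$ be white noise on $L^2(\gamma)$. Thus $Z(\psi)=\sum_\omega Z_\omega\langle\psi,H_\omega\rangle$, where $(H_\omega)$ is the product Hermite basis and the $Z_\omega$ are independent standard normal variables. Almost surely $\sum_\omega Z_\omega^2(1+\deg H_\omega)^{-p-1}<\infty$. By the Cauchy–Schwarz inequality, there is then a finite random $C_Z$ such that
$$|Z(\psi)|\le C_Z\sum_{|\alpha|\le p+1}\|\partial^\alpha\psi\|\tag{3.2}$$
simultaneously for all smooth $\psi$ with polynomially bounded derivatives.

Let $\mathcal D$ be the space of smooth, compactly supported functions that are orthogonal in $L^2(\gamma)$ to the polynomials of degree at most two. In the *limit experiment*, $A$ is Haar distributed on $O(p)$ and independent of $Z$, and one observes
$$Y(\psi)=k\mu_A(\psi)+Z(\psi),\qquad\psi\in\mathcal D.\tag{3.3}$$
Let $r(k)$ be the Bayes risk for the loss $d$. In particular, $r(0)$ is the risk of the best guess made without data. Quadratic polynomials are excluded from $\mathcal D$ so that $AA^t$ can be estimated at no cost.

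**Lemma 3.1.** *Let $\sqrt n\beta_n\to k<\infty$. There are estimators $\hat A_n$ such that, for every compact set $\mathcal K$ of invertible matrices,*
$$\limsup_{n\to\infty}\ \sup_{A\in\mathcal K}\ \frac{E\,d(\hat A_n,A)}{1\vee\|A\|_{op}}\le r(k).$$

**Theorem 3.2.** *If $k>k_c$, then $r(k)=0$.*

The proof of Theorem 3.2 compares $A$ with a draw from its posterior, a standard device in the study of planted models; see, e.g., [16]. It shows that the two matrices share all their columns up to sign.

For the lower bound, write $k_*=k_{\{1,\dots,p\}}$ and assume $k_*>0$. Then all $\xi_j$ have moments of every order, and $S_j(M)=O(\log M)$. Let $\mathcal P_M\subset L^2(\gamma)$ be the space of polynomials of degree at most $M$ that are orthogonal to affine functions, and put
$$h_A^M=\sum_{j=1}^p\sum_{m=2}^Mc_{jm}H_m^{a_j}.$$
Conditioning on $a_j\cdot x$ shows that $\mu_A(\psi)=\langle h_A^M,\psi\rangle$ for $\psi\in\mathcal P_M$. Consider the observation
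$$Y_t^M=\sqrt t\,h_A^M+Z^M,$$
where $Z^M$ is standard Gaussian in $\mathcal P_M$. Let $D$ denote relative entropy. When $A$ has prior $\pi$, define
$$F_\pi(t)=\sup_MD\big(\mathcal L(Y_t^M)\,\|\,\mathcal L(Z^M)\big).$$
Finally, let $r_*(k)$ be the infimum over $M$ of the Bayes risk based on $Y_{k^2}^M$ under the Haar prior.

**Theorem 3.3.** *If $k<k_*$, then $F_{\rm Haar}(k^2)<\infty$ and $r_*(k)>0$.*

The likelihood in Theorem 3.3 is a Gaussian multiplicative chaos in the sense of Kahane [11]. The connection between such chaos and randomly shifted Gaussian measures is due to Shamov [20], and a related detection threshold on trees appears in [1]. Our proof adapts the size-biasing arguments of [3, 17]. The covariance here may diverge as soon as two matrices share one column, so each column needs its own scale.

To return to the ICA model, we smooth the contaminants. For $0<\rho<1$, let $\xi^\rho$ be the law of $\rho W+\sqrt{1-\rho^2}\,G$, where $W\sim\xi$ and $G\sim\zeta$ are independent. Define Mehler's kernel and the associated energy by
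$$K_q(x,y)=\frac1{\sqrt{1-q^2}}\exp\Big(\frac{qxy}{1+q}-\frac{q^2(x-y)^2}{2(1-q^2)}\Big),\qquad \mathcal E(q)=\iint K_q\,d\xi\,d\xi .$$

**Lemma 3.4.** *For every mean zero probability measure $\xi$,*
$$\lambda=\limsup_{q\uparrow1}\frac{\mathcal E(q)}{\log(1/(1-q))}.$$
*If $\lambda<\infty$, then $\xi^\rho$ has $\zeta$-density $\sum_{m\ge0}c_m\rho^mH_m\in L^2(\zeta)$.*

Conditionally on at most one source being contaminated, an observation with orthogonal mixing matrix $A$ has the law
$$\tilde P_A=(1-p\alpha_n)\gamma+\alpha_n\mu_A,\qquad\alpha_n=\frac{\beta_n}{1+(p-1)\beta_n}.$$

**Lemma 3.5.** *Assume $k_*>0$ and $\beta_n<1$. For every $n$ and every prior $\pi$ on $O(p)$,*
$$D\Big(\int\tilde P_A^{\otimes n}\,\pi(dA)\,\Big\|\,\gamma^{\otimes n}\Big)\le F_\pi\Big(\frac{n\alpha_n^2}{1-p\alpha_n}\Big).$$

The proof replaces the observations by Gaussian ones, one at a time, in the manner of the Lindeberg arguments for channel universality; see, e.g., [12]. Because contamination lowers the density by at most the factor $1-p\alpha_n$, we obtain an inequality with no remainder term. It holds even for singular contaminants.

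## 4. The threshold for ICA models with near-Gaussian sources

We can now state the main result.

**Theorem 4.1.** *Let $\xi_1,\dots,\xi_p$ be mean zero probability measures, and let $\sqrt n\beta_n\to k\in[0,\infty)$.*

1. *If $k>k_c$, there are estimators that are consistent, uniformly on compact sets of invertible matrices.*
2. *If $k<k_c$, then $\liminf_nR_n>0$, and no estimators satisfy $E\,d(\hat A_n,A)\to0$ for all $A\in O(p)$.*

The next lemma evaluates the threshold.

**Lemma 4.2.** *Suppose that the $\xi_j$ are equal, or that $S_j(M)/\log M$ converges in $[0,\infty]$ for each $j$. Then (2.2) holds, and $k_J=k_c$ for every $J$ attaining the maximum in (2.2).*

In this case, for $k>0$, the condition $k>k_c$ reads
$$k^2\sum_{j\in J}\lambda_j>\binom{|J|}2\qquad\text{for all }J\text{ with }|J|\ge2.$$
These are strict versions of the inequalities in Landau's theorem on tournament scores [13]. If each $\lambda_j$ is $0$ or $\infty$, they say that at most one $\lambda_j$ vanishes, in analogy with the classical condition of at most one Gaussian source. In general, checking pairs of sources is not enough.

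In the identically distributed setting of [22], we can also describe the risk below the threshold.

**Theorem 4.3.** *Let all $\xi_j$ equal $\xi$, and let $\sqrt n\beta_n\to k<k_c$. Then*
$$0<e^{-\binom p2k^2}r(k)\le\liminf_nR_n\le\limsup_nR_n\le r(k).$$
*If $\xi$ is absolutely continuous, then $R_n\to r(k)$.*

**Corollary 4.4.** *Let all $\xi_j$ equal $\xi$.*

1. *Consistent estimation is impossible for every sequence $\beta_n=O(n^{-1/2})$ if and only if $\lambda=0$.*
2. *If $\lambda<\infty$, then $R_n\to r(0)$ whenever $\beta_n=o(n^{-1/2})$. If $\lambda=\infty$, consistent estimation is possible for some sequence $\beta_n=o(n^{-1/2})$.*
3. *If $\beta_n\to0$ and $\sqrt n\beta_n\to\infty$, and $\xi$ is not of the form $(1+cH_2)\zeta$, then consistent estimation is possible.*

Part 2 is the counterpart, for arbitrary estimators, of Corollary 4.4 of [22]. Part 3 is the counterpart of Theorem 4.5 of [22], which separates two given matrices under a regularity condition on the pair.

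## 5. Examples

We take a common contaminant $\xi$ and compute $\lambda$ from Lemma 3.4.

**Example 5.1 (the extreme cases).** If $\xi$ has a $\zeta$-density in $L^2(\zeta)$, then $S(M)$ is bounded and $k_c=\infty$. This covers uniform contaminants. If $\xi$ has an atom, then $\mathcal E(q)\ge c(1-q)^{-1/2}$ and $k_c=0$.

For $\xi=N(0,\sigma^2)$, we have $\mathcal E(q)=(1-q^2(\sigma^2-1)^2)^{-1/2}$ when $q|\sigma^2-1|<1$, and $\mathcal E(q)=\infty$ otherwise. Hence $k_c=\infty$ for $0<\sigma^2<2$ and $k_c=0$ for $\sigma^2\ge2$.

The numerical study in [22] uses an exponential contaminant. For the centered exponential law, $\xi^\rho$ has an exponential tail, so its $\zeta$-density is not in $L^2(\zeta)$. Thus $k_c=0$. ∘

**Example 5.2 (a finite threshold).** The sinusoid of Example 1.1 has density $f(y)=\pi^{-1}(2-y^2)^{-1/2}$ on $(-\sqrt2,\sqrt2)$. With $\tau=\sqrt{1-q^2}/q$ and $G\sim\zeta$,
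$$\mathcal E(q)=\frac{\sqrt{2\pi}}qE\,w_q(\tau G),\qquad w_q(z)=\int e^{qy(y+z)/(1+q)}f(y)f(y+z)\,dy.$$
At distance $u$ from either endpoint, $f\sim(2\sqrt2\pi^2u)^{-1/2}$. Also, $\int_0^\delta(u(u+|z|))^{-1/2}du=\log(1/|z|)+O(1)$ as $z\to0$, for fixed $\delta>0$. Hence $w_q(z)\le C(1+|\log|z||)$, and
$$w_q(z)\sim\frac e{\sqrt2\pi^2}\log\frac1{|z|}\qquad\text{as }(q,z)\to(1,0).$$
Since $\log(1/\tau)\sim\frac12\log(1/(1-q))$, we obtain $\lambda=e/(2\pi^{3/2})$ and $k_c^2=(p-1)\pi^{3/2}/e$. ∘

**Example 5.3 (testing is much easier than estimation).** Let $\xi$ be the law of $\sum_i\pm2^{-i}$ with independent fair signs, where $i$ runs over the positive integers other than $4,16,64,\dots$. Its support $N$ is a Lebesgue null set. An interval of length $2^{-l}$ has mass at most $C2^{-l}\sqrt l$. Therefore $\mathcal E(q)=O(\sqrt{\log(1/(1-q))})$ and $\lambda=0$. By Theorem 4.1, applied along subsequences, consistent estimation requires $\sqrt n\beta_n\to\infty$.

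Now fix $A,B\in O(p)$ with $d(A,B)>0$, and take a column $a_j$ parallel to no column of $B$. The event $a_j\cdot X\in N$ has probability $\beta_n$ under $A$. Under $B$ it requires two contaminated sources, so its probability is $O(\beta_n^2)$. Counting these events distinguishes $A$ from $B$ whenever $\beta_n\to0$ and $n\beta_n\to\infty$.

Thus no bound on the distance between the laws belonging to two fixed matrices can yield Theorem 4.1. Gaps between two-point testing and estimation also occur in location models [7]. ∘

## 6. Discussion

At the rate $\beta_n\sim k/\sqrt n$, the mixing matrix can be recovered when the information in the Hermite moments outgrows the entropy of the rotations that those moments resolve. For estimation at this rate, the relevant condition on the contaminant is the growth of $S(M)$ relative to $\log M$. Square integrability of its density is sufficient for failure, but not necessary.

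Some cases remain open. We have not classified the sequences with $\sqrt n\beta_n\to k_c$. For contaminants that are not absolutely continuous and $0<k<k_c$, Theorem 4.3 gives the risk only up to the factor $e^{-\binom p2k^2}$, which comes from the few observations with two contaminated sources. When $k_c=0$, we have not determined the faster critical rate. Our estimators also use the contaminants, and it would be useful to know the price of adapting to them.

For causal discovery, the positive half of Theorem 4.1 applies to LiNGAM, since that is a submodel of ICA. The negative half does not apply directly. Given $AA^t$, acyclicity leaves only finitely many candidates for $A$, and Example 5.3 shows that choosing among finitely many can be far easier than estimation.

## Appendix A: Proofs

Constants $c,C$ may change from line to line. We use the following standard facts.

* Let $(G_x)$ be a continuous centered Gaussian process on a compact metric space $(T,\varrho)$ with covering numbers $N(\eta)$. Suppose that $EG_x^2\le s$ and $E(G_x-G_y)^2\le Cs\varrho(x,y)^2$. The maximal inequality on an $\eta$-net and Dudley's entropy bound give
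$$E\sup_xG_x\le\sqrt{2s\log N(\eta)}+C\sqrt s\int_0^\eta\sqrt{\log N(u)}\,du.\tag{A.1}$$
The variance of the supremum is $O(s)$. See [14].
* Relative entropy is weakly lower semicontinuous, and it satisfies the chain rule and Pinsker's inequality. On a Euclidean space it is the supremum of its values over finite partitions into boxes. A law with mean $v$ has relative entropy at least $|v|^2/2$ with respect to the standard Gaussian. See [19].
* For a bounded random vector $h$ and independent standard Gaussian $Z$, the mutual information $I(h;\sqrt t\,h+Z)$ is concave in $t$ [10]. Hence $D(\mathcal L(\sqrt t\,h+Z)\|\mathcal L(Z))=\frac t2E|h|^2-I(h;\sqrt t\,h+Z)$ is convex in $t$.

### A.1. Proofs for Section 3

*Proof of Lemma 3.1.* Fix $\eta>0$. By (3.2), $Y$ is determined by its values on a countable subset of $\mathcal D$. There are therefore a finite vector $\psi$ of functions in $\mathcal D$ and a bounded continuous matrix-valued function $\delta$ such that $\delta(Y(\psi))$ has Bayes risk at most $r(k)+\eta$.

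Let $\Sigma=AA^t$. The law of $X$ is within $p\beta_n$ of $N(0,\Sigma)$ in total variation. So for fixed $v$,
$$\frac1n\sum_i\cos(v\cdot X_i)=e^{-v^t\Sigma v/2}+O_P(n^{-1/2}).$$
Using $v=e_j$ and $v=e_j+e_l$, we obtain a positive definite estimator with $\hat\Sigma-\Sigma=O_P(n^{-1/2})$, uniformly over $A\in\mathcal K$. Draw an independent Haar matrix $U$, and set
$$V_n=n^{-1/2}\sum_i\psi(U\hat\Sigma^{-1/2}X_i),\qquad\hat A_n=\hat\Sigma^{1/2}U^t\delta(V_n).$$

Let the mixing matrix follow a convergent sequence $(A_n)$ in $\mathcal K$. Condition on $U$, and let $O$ be the limit of the orthogonal matrices $O_n=U(A_nA_n^t)^{-1/2}A_n$. Write $X_i=A_n\epsilon^i$. Then $U\hat\Sigma^{-1/2}X_i=(O_n+\Delta_n)\epsilon^i$ with $\Delta_n=O_P(n^{-1/2})$.

Since $\psi$ has compact support, the derivatives of $B\mapsto\psi(Bx)$ are bounded uniformly in $x$ for $B$ near $O(p)$. Taylor's formula gives
$$V_n=n^{-1/2}\sum_i\psi(O_n\epsilon^i)+\frac1n\sum_i\nabla\psi(O_n\epsilon^i)\,(\sqrt n\Delta_n)\,\epsilon^i+o_P(1).$$
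The second term is $o_P(1)$ by the law of large numbers, because
$$\int x_l\,\partial_j\psi\,d\gamma=\int(x_jx_l-1_{(j=l)})\psi\,d\gamma=0.$$
The first term has bounded summands. Its mean is $\sqrt n(\beta_n\mu_{O_n}(\psi)+O(\beta_n^2))$, which tends to $k\mu_O(\psi)$, and its covariance tends to that of $Z(\psi)$. Hence $V_n$ converges in law to $k\mu_O(\psi)+Z(\psi)$.

Unconditionally, $O$ is Haar distributed, so $\lim_nE\,d(\delta(V_n),O_n)\le r(k)+\eta$. Moreover,
$$d(\hat A_n,A_n)\le(1\vee\|A_n\|_{op})\,d(\delta(V_n),O_n)+o_P(1).$$
By compactness, this proves the claim with $r(k)+\eta$ in place of $r(k)$. Finally, let $\eta\to0$ sufficiently slowly with $n$, along an exhaustion of the invertible matrices by compact sets. □

*Proof of Theorem 3.2.* Given $Y$, draw $(B,Z')$ from the conditional law of $(A,Z)$, independently of $(A,Z)$. The two pairs are exchangeable and produce the same $Y$. It suffices to show that $d(A,B)=0$ almost surely.

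The functional $k(\mu_B-\mu_A)-Z+Z'$ vanishes on $\mathcal D$. Since $\mathcal D$ is the common kernel of finitely many functionals on $C_c^\infty(\mathbb R^p)$, there is a random polynomial $g$ of degree at most two such that
$$k(\mu_B-\mu_A)(\psi)=Z(\psi)-Z'(\psi)+\langle g,\psi\rangle\tag{A.2}$$
for all $\psi\in C_c^\infty(\mathbb R^p)$. By a smooth cutoff, (3.2) and dominated convergence, (A.2) also holds for all polynomials that are integrable with respect to $\mu_A+\mu_B$.

For sets $J,J'$, let $\Omega_{J,J'}$ be the event that $J$ indexes the columns of $A$ parallel to no column of $B$, and $J'$ indexes the columns of $B$ parallel to no column of $A$. On this event, $(a_j)_{j\in J}$ and $(b_j)_{j\in J'}$ span the same subspace $V$. If $d(A,B)>0$, one of these events occurs with $|J|=|J'|\ge2$. Suppose that such an event has positive probability. We derive a contradiction in three steps.

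**Step 1: for $j\in J\cup J'$, all moments of $\xi_j$ are finite.** Fix an outcome in $\Omega_{J,J'}$ and $j\in J$. Choose a nonnegative $\varphi\in C_c^\infty$ that equals one near $\{ya_j:1\le|y|\le2\}$ and whose support avoids all the lines $\mathbb Rb_l$. Apply (A.2) to $\psi=\varphi(\cdot/R)$.

As $R\to\infty$, the right-hand side is $O(e^{-cR^2})$ by (3.2). So is $\mu_B(\psi)$, since $\nu_{l,B}$ is standard Gaussian in the directions orthogonal to $b_l$. On the other hand, for large $R$,
$$\mu_A(\psi)\ge\tfrac12\,\xi_j(R\le|y|\le2R).$$
As $k>0$, the claim follows for $j\in J$. It follows for $j\in J'$ by symmetry.

**Step 2: a test function.** For $\mathbf M=(M_j)_{j\in J'}$, put $s=S(\mathbf M)$, $L=L(\mathbf M)$ and
$$\psi_B=\sum_{j\in J'}\sum_{m=3}^{M_j}c_{jm}H_m^{b_j}.$$
Then $\|\psi_B\|^2=s$ and $\langle g,\psi_B\rangle=0$. On $\Omega_{J,J'}$, the function $\psi_B$ depends only on the projection of $x$ onto $V$. This projection is standard Gaussian under $\nu_{i,A}$ for $i\notin J$ and under $\nu_{j,B}$ for $j\notin J'$. Together with Step 1, this shows that (A.2) applies, and
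$$ks=k\mu_A(\psi_B)+Z(\psi_B)-Z'(\psi_B),\tag{A.3}$$
where
$$\mu_A(\psi_B)=\sum_{i\in J}\sum_{j\in J'}\sum_{m=3}^{M_j}c_{im}c_{jm}(a_i\cdot b_j)^m.$$
On $\Omega_{J,J'}$ we have $\rho:=\max_{i\in J,j\in J'}|a_i\cdot b_j|<1$. We claim that there is a deterministic sequence of vectors $\mathbf M$ along which
$$L\to\infty,\qquad\lim L/s<k^2,\qquad\mu_A(\psi_B)/s\to0\ \text{ on }\Omega_{J,J'}.\tag{A.4}$$

Suppose first that $\lambda_j<\infty$ for all $j\in J\cup J'$. Take a sequence attaining the limit inferior $k_{J'}^2<k^2$ in (2.1). Then $s\to\infty$, while $\mu_A(\psi_B)$ stays bounded because $c_{jm}^2=O(\log m)$.

Otherwise, take all $M_j=M$, along a sequence with $\sum_{j\in J\cup J'}S_j(M)/\log M\to\infty$. After passing to a subsequence and, if necessary, exchanging the roles of $A$ and $B$, we may assume $\sum_{j\in J}S_j(M)\le s$. Then $L/s\to0$. For each fixed $m_0$, the terms with $m\le m_0$ contribute $O(1)$ to $\mu_A(\psi_B)$, and the others contribute at most $p\rho^{m_0}s$ in absolute value. This proves (A.4).

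**Step 3: the noise terms.** Since $Z'$ is independent of $B$, we have $Z'(\psi_B)\sim N(0,s)$, so this term is $o_P(s)$.

To bound $Z(\psi_B)$, condition on $A$ and take the supremum over all orthonormal bases $(b_j)_{j\in J'}$ of the span of $(a_j)_{j\in J}$. Identify these bases with $O(|J'|)$, and use the left-invariant metric
$$\varrho(B,B')=\max_j\sqrt{M_j}\,|b_j-b_j'|.$$
By (3.1), $\|H_m^b-H_m^{b'}\|^2\le m|b-b'|^2$. Hence $\|\psi_B-\psi_{B'}\|^2\le ps\varrho(B,B')^2$.

For skew-symmetric $T$ we have $|e^Te_j-e_j|\le|Te_j|$. So for $\eta\le1$, the $\varrho$-ball of radius $\eta/2$ around the identity contains all $e^T$ with $|T_{ij}|\le c\eta(M_i\vee M_j)^{-1/2}$. Its Haar measure is thus at least $c\eta^{p^2}e^{-L/2}$, and a packing argument gives
$$2\log N(\eta)\le L+C\log(2/\eta).$$
By (A.1), the supremum has expectation at most $\sqrt s\,((1+C\eta)\sqrt L+C_\eta)$, and its variance is $O(s)$. As $\eta$ is arbitrary, $Z(\psi_B)\le(1+o_P(1))\sqrt{sL}$ on $\Omega_{J,J'}$.

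Dividing (A.3) by $s$ now gives $k\le\lim\sqrt{L/s}$, which contradicts (A.4). □

*Proof of Theorem 3.3.* All constants in this proof are independent of $M$ and $A$. Write $f_B=kh_B^M$, $Z=Z^M$ and $Y=f_A+Z$. The density of $Y$ with respect to the standard Gaussian law, evaluated at $Y$, is
$$\Lambda=\int\exp\big(\langle f_B,Y\rangle-\tfrac12\|f_B\|^2\big)\,dB,$$
where $dB$ is Haar measure. We first bound $E\log\Lambda$.

**Step 1: shells.** Condition on $A$. For $u\in\{0,1,\dots\}^p$, put $L_u=\sum_{i<j}u_i\vee u_j$ and
$$\mathcal S_u=\Big\{B:\ e^{-u_j-1}<1-\max_l|a_j\cdot b_l|\le e^{-u_j}\text{ for all }j\Big\}.$$
These sets partition $O(p)$ up to a null set. On $\mathcal S_u$, row $j$ of the Haar matrix $A^tB$ lies within $\sqrt2e^{-u_j/2}$ of one of the points $\pm e_l$. Expose the rows in decreasing order of $u_j$, say $u_{(1)}\ge\dots\ge u_{(p)}$. Given its predecessors, the $i$th exposed row is uniform on a unit sphere of dimension $p-i$. Therefore
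$$\int_{\mathcal S_u}dB\le C\prod_ie^{-(p-i)u_{(i)}/2}=Ce^{-L_u/2}.\tag{A.5}$$

**Step 2: truncation.** For small $\eta>0$, let $N_j=\lceil2e^{(1+\eta)u_j}\rceil$ and
$$v_u=k\sum_j\sum_{m=2}^{N_j\wedge M}c_{jm}H_m^{a_j}.$$
Choose $t$ with $k^2<t<k_*^2$. By (2.1), $tS(\mathbf N)\le L(\mathbf N)+C\le(1+\eta)L_u+C$. We can thus fix $\eta$ so small that
$$\|v_u\|^2\le(1-4\eta)L_u+C.\tag{A.6}$$
Since $c_{jm}^2\le Cm$, (3.1) gives, for $B\in\mathcal S_u$,
$$|\langle f_A-v_u,f_B\rangle|\le C\sum_j\sum_{m>N_j}m\exp(-me^{-u_j-1})\le C\sum_j\exp\big(2u_j-e^{\eta u_j-1}\big)\le C.\tag{A.7}$$

**Step 3: a first moment bound.** Define
$$W=\sup_u\big(\langle Z,v_u\rangle-\eta L_u\big)_+,\qquad T_u=e^{\eta L_u-\langle Z,v_u\rangle}\int_{\mathcal S_u}e^{\langle f_B,Y\rangle-\|f_B\|^2/2}\,dB.$$
The shell $\mathcal S_u$ contributes at most $e^WT_u$ to $\Lambda$. By (A.6) and the Gaussian tail bound, $EW\le C\sum_ue^{-cL_u}$. This is finite, since $L_u\ge\max_ju_j$. Integrating over $Z$ and using (A.5)–(A.7), we get
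$$ET_u=e^{\eta L_u}\int_{\mathcal S_u}\exp\big(\langle f_A-v_u,f_B\rangle+\tfrac12\|v_u\|^2\big)\,dB\le Ce^{-\eta L_u}.$$
By Jensen's inequality, $E\log\Lambda\le EW+\log\sum_uET_u\le C$. Hence $F_{\rm Haar}(k^2)<\infty$.

**Step 4: the risk is positive.** Let $B$ be drawn from the posterior given $Y$. The probability that $B$ lies in a shell with $L_u\ge\ell$ is at most
$$E\min\Big\{1,\ e^W\Lambda^{-1}\sum_{L_u\ge\ell}T_u\Big\}.$$
Here $EW\le C$, and $E\Lambda^{-1}=1$ because $\Lambda$ is a likelihood ratio. The sum tends to zero in mean as $\ell\to\infty$, uniformly in $M$. So the probability is at most $1/2$ for some $\ell$ not depending on $M$.

On the remaining shells $u_1<\ell$, so $d(A,B)\ge e^{-(\ell+1)/2}$. For any estimator $\hat A$, the pairs $(\hat A,A)$ and $(\hat A,B)$ have the same law. The triangle inequality then gives
$$2E\,d(\hat A,A)\ge E\,d(A,B)\ge\tfrac12e^{-(\ell+1)/2}.$$
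Thus $r_*(k)>0$. □

*Proof of Lemma 3.4.* The $\zeta$-density of $\xi^\rho$ is $g_\rho=\int K_\rho(\cdot,y)\,\xi(dy)$. The semigroup property of $K$ gives $\int g_\rho^2\,d\zeta=\mathcal E(\rho^2)$. If this is finite, then $\xi^\rho$, and hence $\xi$, has all moments. Since $\int H_m\,d\xi^\rho=\rho^mc_m$, we then have $g_\rho=\sum_mc_m\rho^mH_m$.

Conversely, suppose that $\xi$ has all moments and $\sum_mc_m^2\rho^{2m}<\infty$. The signed measure $(\sum_mc_m\rho^mH_m)\zeta$ has the same moments as $\xi^\rho$, and it has all exponential moments by the Cauchy–Schwarz inequality. Expanding $\cosh$ shows that $\xi^\rho$ has all exponential moments too. The two measures therefore have the same Laplace transform and coincide.

It follows that $\mathcal E(q)=\sum_{m\ge0}c_m^2q^m$ in $[0,\infty]$ if all moments exist, and that $\mathcal E(q)=\infty=\lambda$ otherwise. In the first case,
$$S(M)\le q^{-M}\mathcal E(q),\qquad\mathcal E(q)=1+c_2^2q^2+(1-q)\sum_{M\ge3}S(M)q^M.$$
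Take $1-q=1/(M\log M)$ in the first relation, and use $(1-q)\sum_Mq^M\log M\sim\log(1/(1-q))$ in the second. This gives the formula for $\lambda$. If $\lambda<\infty$, then $\mathcal E(q)<\infty$ for all $q<1$, and the expansion of $g_\rho$ holds. □

*Proof of Lemma 3.5.* Write $\alpha=\alpha_n$ and $s=\alpha^2/(1-p\alpha)$. First replace each $\xi_j$ by $\xi_j^\rho$, and let $X_1,\dots,X_n$ be drawn from the resulting version of $\tilde P_A$. By Lemma 3.4, their $\gamma$-density given $A$ is
$$1+\alpha\sum_j\sum_{m\ge2}c_{jm}\rho^mH_m^{a_j},$$
and this is at least $1-p\alpha$.

Fix $M$, and let $U_i=\sqrt s\,h_A^M+Z_i^M$ with independent noises. Let $D_i$ be the relative entropy of the law of $(X_1,\dots,X_i,U_{i+1},\dots,U_n)$ with respect to the standard Gaussian law. With $\mathcal G=(X_1,\dots,X_{i-1},U_{i+1},\dots,U_n)$, the chain rule gives
$$D_i-D_{i-1}=E\,D\big(\mathcal L(X_i\mid\mathcal G)\,\|\,\gamma\big)-E\,D\big(\mathcal L(U_i\mid\mathcal G)\,\|\,\mathcal L(Z^M)\big).$$
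The second relative entropy is at least $\frac s2\|E[h_A^M\mid\mathcal G]\|^2$.

The conditional density of $X_i$ has the form $1+w$, with $w\ge-p\alpha$ and $\int w\,d\gamma=0$. By Taylor's formula,
$$(1+w)\log(1+w)\le w+\frac{w^2}{2(1-p\alpha)}.$$
Different Hermite degrees are orthogonal and $\rho<1$. So the first relative entropy is at most
$$\frac s2\Big(\|E[h_A^M\mid\mathcal G]\|^2+\sum_j\sum_{m>M}c_{jm}^2\rho^{2m}\Big).$$
By sufficiency of $\sum_iU_i$, we have $D_0\le F_\pi(ns)$. Summing over $i$ and letting $M\to\infty$ yields $D_n\le F_\pi(ns)$. Finally, let $\rho\uparrow1$ and use weak lower semicontinuity. □

### A.2. Proofs for Section 4

The lower bounds in Theorems 4.1 and 4.3 both rest on the following lemma.

**Lemma A.1.** *Let $\sqrt n\beta_n\to k<k_*$, and let $\bar R_n\le R_n$ be the Bayes risk in the ICA model under the Haar prior. Then*
$$\liminf_n\bar R_n\ge e^{-\binom p2k^2}r_*(k).$$
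*If all $\xi_j$ are absolutely continuous, then $\liminf_n\bar R_n\ge r_*(k)$.*

*Proof.* We first show that if $\mathbf X=(X_1,\dots,X_n)$ is drawn from $\tilde P_A^{\otimes n}$, the Bayes risk has limit inferior at least $r_*(k)$.

Fix $\eta>0$. Partition $O(p)$ into finitely many cells of positive measure and diameter at most $\eta$. Let $Q$ be the cell containing $A$, let $A_Q$ be a fixed point of it, and let $\pi_Q$ be Haar measure conditioned on it. Put $G(t)=EF_{\pi_Q}(t)$. We have
$$E\,D\big(\mathcal L(Y_t^M\mid Q)\,\|\,\mathcal L(Z^M)\big)=D\big(\mathcal L(Y_t^M)\,\|\,\mathcal L(Z^M)\big)+I(Q;Y_t^M).$$
The left-hand side increases to $G(t)$ as $M\to\infty$, and the mutual information is at most the entropy of $Q$. By Theorem 3.3, $G$ is therefore finite on $[0,k_*^2)$. It is also convex and nonnegative with $G(0)=0$, hence continuous on this interval. Lemma 3.5 now gives
$$\limsup_nE\,D\big(\mathcal L(\mathbf X\mid Q)\,\|\,\gamma^{\otimes n}\big)\le G(k^2).\tag{A.8}$$

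Choose $M$ and a finite partition of $\mathcal P_M$ into boxes with nonempty interior such that, with $\theta(y)$ the box containing $y$,
$$E\,D\big(\mathcal L(\theta(Y_{k^2}^M)\mid Q)\,\|\,\mathcal L(\theta(Z^M))\big)\ge G(k^2)-\eta^2.\tag{A.9}$$
Define $V_n\in\mathcal P_M$ by $\langle V_n,\psi\rangle=n^{-1/2}\sum_i\psi(X_i)$, and put $\theta_n=\theta(V_n)$. All moments are finite, so Lyapunov's central limit theorem applies. It shows that $(Q,\theta_n)$ converges in law to $(Q,\theta(Y_{k^2}^M))$, and that under $\gamma^{\otimes n}$, $\theta_n$ converges in law to $\theta(Z^M)$. These variables take finitely many values, so the convergence is in total variation and the corresponding relative entropies converge.

Subtract (A.9) from (A.8) and use the chain rule. This gives
$$\limsup_nI(Q;\mathbf X\mid\theta_n)\le\limsup_nE\,D\big(\mathcal L(\mathbf X\mid Q,\theta_n)\,\|\,\gamma^{\otimes n}(\cdot\mid\theta_n)\big)\le\eta^2.$$
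Let $\mathbf X'$ be drawn afresh from $\mathcal L(\mathbf X\mid\theta_n)$. By Pinsker's inequality, the laws of $(Q,\mathbf X)$ and $(Q,\mathbf X')$ are eventually within $\eta$ in total variation. For any estimator $\hat A$, the variable $\hat A(\mathbf X')$ is a randomized function of $\theta_n$. Therefore
$$E\,d(\hat A(\mathbf X),A)\ge E\,d(\hat A(\mathbf X'),A_Q)-2\eta\ge r_*(k)-3\eta-o(1),$$
uniformly in $\hat A$. This proves the claim for $\tilde P_A$.

In the ICA model, an observation has two or more contaminated sources with probability $w_n\le\binom p2\beta_n^2$. The law of the sample thus dominates $(1-w_n)^n\tilde P_A^{\otimes n}$, and the first assertion follows.

Now let all $\xi_j$ be absolutely continuous. We show that the law of the sample and $\tilde P_A^{\otimes n}$ are at total variation distance $o(1)$. This distance does not depend on $A$, so take $A=I$. One observation has $\gamma$-density $(1-w_n)f+g$, where $f\ge1-p\alpha_n$ is the density of $\tilde P_I$. Here $0\le g\le\beta_n^2g_0$, with $g_0\in L^1(\gamma)$ the density of $\bigotimes_j(\zeta+\xi_j)$. For large $n$,
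$$n\int\Big(\sqrt{(1-w_n)f+g}-\sqrt f\Big)^2d\gamma\le2nw_n^2+2n\beta_n^2\int\min(g_0,\beta_n^2g_0^2)\,d\gamma.$$
The right-hand side tends to zero by dominated convergence. Squared Hellinger distance is subadditive over products, so the second assertion follows. □

*Proof of Theorem 4.1.* Part 1 follows from Lemma 3.1 and Theorem 3.2.

For part 2, choose $J$ with $k<k_J$. Restrict attention to block diagonal matrices $A=\operatorname{diag}(A',I)$, where $A'\in O(|J|)$ acts on the coordinates in $J$. The other coordinates of $X$ are independent of those in $J$, and their law does not depend on $A'$. They amount to external randomization.

The distance $d$ between two such matrices equals the distance between their first blocks, since matching columns from different blocks costs more than one. Given an estimator $\hat A$, a $d$-nearest matrix of this form therefore yields an estimator of $A'$ with at most twice the loss. Apply Lemma A.1 and Theorem 3.3 in dimension $|J|$. They show that the risk of $\hat A$, averaged over Haar distributed $A'$, is bounded away from zero for large $n$, uniformly in $\hat A$. Hence $\liminf_nR_n>0$. By dominated convergence, the risk also cannot tend to zero at every such $A$. □

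*Proof of Lemma 4.2.* Let $\kappa$ be the right-hand side of (2.2). Taking all $M_j$ equal in (2.1) gives $k_J^2\le\kappa$ for every $J$. It remains to show $k_J^2\ge\kappa$ when $\kappa>0$ and $J$ attains the maximum.

In that case $\lambda_j<\infty$ for $j\in J$. Since $L(\mathbf M)\ge\max_j\log M_j$,
$$S(\mathbf M)\le\sum_{j\in J}\lambda_j\log M_j+o(L(\mathbf M)).$$
If $\kappa=\infty$, these $\lambda_j$ vanish and $k_J=\infty$. Otherwise, $\kappa\sum_{j\in I}\lambda_j\ge\binom{|I|}2$ for all $I\subset J$, with equality for $I=J$. With $I_x=\{j\in J:\log M_j\le x\}$, we obtain
$$L(\mathbf M)=\int_0^\infty\Big[\binom{|J|}2-\binom{|I_x|}2\Big]dx\ge\kappa\int_0^\infty\sum_{j\in J\setminus I_x}\lambda_j\,dx=\kappa\sum_{j\in J}\lambda_j\log M_j.$$
Hence $k_J^2\ge\kappa$. □

*Proof of Theorem 4.3.* Lemma 4.2 gives $k_c=k_*$, and Lemma 3.1 gives $\limsup_nR_n\le r(k)$. By Lemma A.1 and Theorem 3.3, it follows that $r(k)>0$. The remaining claims follow from Lemma A.1 once we show $r(k)\le r_*(k)$.

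The component of $h_A^M$ of degree two is $c_2(|x|^2-p)/\sqrt2$, which does not depend on $A$. So that component of $Y_{k^2}^M$ may be discarded.

Now let $\psi$ be a polynomial orthogonal to those of degree at most two. Multiply it by smooth cutoffs increasing to one. Restore orthogonality by subtracting linear combinations of finitely many fixed functions in $C_c^\infty$; the coefficients of these combinations tend to zero. This produces functions $\psi_i\in\mathcal D$ with $Y(\psi_i)\to k\mu_A(\psi)+Z(\psi)$. Thus the other components of $Y_{k^2}^M$ can be realized as functions of $Y$, and $r(k)\le r_*(k)$. □

*Proof of Corollary 4.4.* Part 1 follows from Theorem 4.1 by passing to subsequences, since $k_c=\infty$ exactly when $\lambda=0$.

The first claim of part 2 is Theorem 4.3 with $k=0$. If $\lambda=\infty$, Theorem 4.1 gives locally uniformly consistent estimators for $\beta_n=1/(i\sqrt n)$, for each integer $i\ge1$. Letting $i\to\infty$ sufficiently slowly with $n$ proves the second claim.

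For part 3, we first show that $r(k)\to0$ as $k\to\infty$. If $k_c<\infty$, this is Theorem 3.2. Otherwise $\lambda=0$. By Lemma 3.4 and the assumption on $\xi$, we then have $c_m\ne0$ for some $m\ge3$. As in the previous proof, $Y$ determines $\sum_jH_m^{a_j}$ up to an error $O_P(1/k)$. Moreover,
$$\Big\|\sum_jH_m^{a_j}-\sum_jH_m^{b_j}\Big\|^2=2p-2\sum_{j,l}(a_j\cdot b_l)^m,$$
which vanishes only if $d(A,B)=0$. By compactness of $O(p)$, the minimum distance estimator has risk tending to zero.

For fixed $k$, apply Lemma 3.1 to the first $\lfloor k^2/\beta_n^2\rfloor$ observations. This number tends to infinity and is eventually at most $n$. Letting $k\to\infty$ sufficiently slowly with $n$ gives consistent estimators. □

## References

[1] E. Arias-Castro, E. J. Candès, H. Helgason and O. Zeitouni. Searching for a trail of evidence in a maze. *Ann. Statist.* 36 (2008).

[2] A. Auddy and M. Yuan. Large dimensional independent component analysis: statistical optimality and computational tractability. *Ann. Statist.* 53 (2025). arXiv:2303.18156.

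[3] N. Berestycki. An elementary approach to Gaussian multiplicative chaos. *Electron. Commun. Probab.* 22 (2017).

[4] T. T. Cai and Y. Wu. Optimal detection of sparse mixtures against a given null distribution. *IEEE Trans. Inform. Theory* 60 (2014).

[5] A. Chen and P. J. Bickel. Efficient independent component analysis. *Ann. Statist.* 34 (2006).

[6] P. Comon. Independent component analysis, a new concept? *Signal Processing* 36 (1994).

[7] S. Compton and G. Valiant. Attainability of two-point testing rates for finite-sample location estimation. Preprint (2025).

[8] J. Eriksson and V. Koivunen. Identifiability, separability, and uniqueness of linear ICA models. *IEEE Signal Process. Lett.* 11 (2004).

[9] Yu. R. Gabovich. Stability of the characterization of the multivariate normal distribution in the Skitovich–Darmois theorem. *J. Soviet Math.* 16 (1981).

[10] D. Guo, S. Shamai and S. Verdú. Mutual information and minimum mean-square error in Gaussian channels. *IEEE Trans. Inform. Theory* 51 (2005).

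[11] J.-P. Kahane. Sur le chaos multiplicatif. *Ann. Sci. Math. Québec* 9 (1985).

[12] F. Krzakala, J. Xu and L. Zdeborová. Mutual information in rank-one matrix estimation. arXiv:1603.08447 (2016).

[13] H. G. Landau. On dominance relations and the structure of animal societies III. *Bull. Math. Biophys.* 15 (1953).

[14] M. Ledoux and M. Talagrand. *Probability in Banach Spaces.* Springer (1991).

[15] A. Lee and G. Mesters. Locally robust inference for non-Gaussian linear simultaneous equations models. *J. Econometrics* 240 (2024).

[16] M. Lelarge and L. Miolane. Fundamental limits of symmetric low-rank matrix estimation. *Probab. Theory Related Fields* 173 (2019).

[17] R. Lyons. A simple path to Biggins' martingale convergence for branching random walk. In *Classical and Modern Branching Processes.* Springer (1997).

[18] M. M. Mahvari and G. Kramer. Stability of Bernstein's theorem and soft doubling for vector Gaussian channels. arXiv:2212.04484 (2022).

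[19] Y. Polyanskiy and Y. Wu. *Information Theory: From Coding to Learning.* Cambridge University Press (2025).

[20] A. Shamov. On Gaussian multiplicative chaos. *J. Funct. Anal.* 270 (2016).

[21] S. Shimizu, P. O. Hoyer, A. Hyvärinen and A. Kerminen. A linear non-Gaussian acyclic model for causal discovery. *J. Mach. Learn. Res.* 7 (2006).

[22] A. Sokol, M. H. Maathuis and B. Falkeborg. Quantifying identifiability in independent component analysis. *Electron. J. Stat.* 8 (2014), 1438–1459.
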